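# Exact Worst-Case Rolling Horizon Rates for Mixing Risk-Averse Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the mixing of a Markov Decision Process shortens the planning horizon of a risk-averse controller. We consider finite discounted models, with a fixed law-invariant coherent risk measure applied at each step, whose transition laws are pairwise within total variation distance $\delta$. We determine the exact geometric rate of the worst-case rolling horizon error.

Let $\varphi(\delta)$ be the risk of a unit loss of probability $\delta$. When costs do not depend on the arrival state, the rate is smaller than the discount factor $\alpha$ if and only if $\varphi(\delta)<1$. It is at least $\alpha\varphi(\delta)$, and equality for all $\delta$ characterizes the spectral risk measures. We compute it for strictly convex divergence balls and for the mean-semideviation of order two, where it is discontinuous at $\delta=0$. A different explicit formula holds when costs may depend on the arrival state.

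## 1 Introduction

Consider a controlled Markov system whose costs are discounted by a factor $\alpha$ and evaluated with a dynamic risk measure in the sense of Ruszczyński [13]. A controller who uses the Rolling Horizon (RH) procedure looks $N$ steps ahead, acts once, and starts again. Della Vecchia, Di Marco and Jean-Marie [3] proved that the resulting loss is $O(\alpha^N)$. In an example with the mean-semideviation, they observed much faster convergence and asked for bounds that use the structure of the model.

For a risk-neutral controller, mixing provides such structure. If any two transition laws are within total variation distance $\delta$, then $\alpha^N$ improves to $(\alpha\delta)^N$. A risk-averse controller, however, reweights these laws and may give little weight to their common part. The purpose of this work is to find how much of the improvement remains, and which risk measures retain the most.

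We work with finite models and a law-invariant coherent risk measure $\rho$, the same at all states. Let $\varphi(p)$ be the risk of a unit loss of probability $p$, and let $0<\delta<1$. When costs depend only on the current state and action, we show that the worst-case RH error has an exact rate $\alpha\tau(\delta)$, with the following properties.

1. For every such $\rho$,
$$\varphi(\delta)\le\tau(\delta)\le 1-\frac{\delta(1-\varphi(\delta))^2}{(1-\delta)\varphi(\delta)},$$
and both bounds are sharp (Theorem 4.1).
2. The identity $\tau=\varphi$ holds on $(0,1)$ if and only if $\rho$ is spectral. For costs in $[0,1]$, the worst-case error is then exactly $(\alpha\varphi(\delta))^N/(1-\alpha)$ at every horizon (Theorem 4.2).
3. For strictly convex divergence balls and for the mean-semideviation of order two,
$$\tau(\delta)=\max_{\delta\le y\le1}\Big\{\varphi(y)-(y-\delta)\frac{1-\varphi(\delta)}{1-\delta}\Big\}$$
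(Theorems 4.3 and 4.4). This stays away from zero as $\delta\downarrow0$, although horizon one is optimal at $\delta=0$.

When costs may also depend on the arrival state, $\tau(\delta)$ is replaced by $\sup_{x+y=1+\delta}\{\varphi(x)+\varphi(y)-1\}$. The two kinds of cost are distinguished in [3, Remark 4.2], where the distinction improves a constant. Here it changes the rate.

Section 2 fixes the model. Section 3 reduces the RH rate to a one-step coefficient, which Section 4 evaluates. Section 5 gives numerical values and Section 6 concludes. We end this introduction with the related literature.

The risk-neutral bounds go back to Hernández-Lerma and Lasserre [5] and, with ergodicity coefficients, to Morton and Wecker [9] and Alden and Smith [1]; see also [11, Section 6.6]. Our upper bound in Section 3 follows this classical argument.

For risk maps, Shen, Stannat and Obermayer [14] prove span contraction under a Doeblin condition on the map, which they verify when subgradient densities are bounded below. Wang and Delage [16] verify it for spectral measures whose spectrum is bounded above and away from zero. This excludes the Conditional Value-at-Risk (CVaR). For divergence balls, Chen, Wang and Si [2] show that mixing persists when the radius is small compared with the least positive transition probability. For Kullback–Leibler balls of radius $c$, Latham and Moharrami [8, Theorem 1] obtain the span modulus $1-|S|\eta+\sqrt{2c}$ when the least transition probability $\eta$ is at least $\sqrt{8c}$. Some of these works treat multi-step mixing or unbounded costs, which we do not.

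These arguments bound the overlap of all admissible reweightings, as does the uniform ergodicity coefficient studied by Škulj and Hable [15]. That approach turns out to give the exact rate for arrival-dependent costs. For the other costs it can miss the contraction entirely, because the reweightings that actually occur all favour states in the same order. The method of computing a nonlinear contraction rate from derivatives is due to Nussbaum [10] and Gaubert and Qu [4].

## 2 Preliminaries and Notations

### 2.1 Risk Measures

Fix a standard atomless probability space $(\Omega,\mathcal F,\mathbb P)$. The following holds throughout.

**Assumption 1.** The map $\rho:L^\infty\to\mathbb R$ is monotone, subadditive and positively homogeneous. It satisfies $\rho(X+c)=\rho(X)+c$ for constants $c$, and it depends only on the law of its argument.

For a probability $P$ on a finite set $Z$ and $v\in\mathbb R^Z$, put $\sigma(v,P)=\rho(v(X))$, where $X$ has law $P$. Put $\varphi(p)=\rho(1_B)$, where $\mathbb P(B)=p$. We write
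$$\operatorname{sp}(v)=\max v-\min v,\qquad \|P_1-P_2\|=\max_{C\subset Z}|P_1(C)-P_2(C)|.$$

A *distortion* is a concave nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. It may jump at $0$. The corresponding *spectral* risk measure is
$$\rho_g(X)=\int_0^\infty g(\mathbb P(X>t))\,dt\qquad(X\ge0),$$
extended to $L^\infty$ by translation. CVaR with tail probability $\beta$ corresponds to $g(t)=\min(1,t/\beta)$.

**Lemma 2.1** (Kusuoka [7]; Jouini, Schachermayer and Touzi [6]). *There is a family $G$ of distortions such that $\rho=\sup_{g\in G}\rho_g$.*

We take $G$ closed under pointwise limits, so that the supremum is attained for variables with finitely many values. Then $\varphi=\max_{g\in G}g$. In particular $\varphi(p)\ge p$. Moreover, $\varphi$ is nondecreasing and $\varphi(p)/p$ is nonincreasing, so $\varphi$ is continuous on $(0,1]$.

### 2.2 Markov Decision Processes

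Fix $\alpha\in(0,1)$. A model has a finite state space $S$, finite action sets $A_s$, transition laws $Q^a(\cdot|s)$ and costs $r^a(s,s')$. For $v\in\mathbb R^S$ and a deterministic stationary policy $f$, define
$$Hv(s,a)=\sigma\big(r^a(s,\cdot)+\alpha v,\,Q^a(\cdot|s)\big),$$
$$T^fv(s)=Hv(s,f(s)),\qquad Tv(s)=\min_{a\in A_s}Hv(s,a).$$

The operators $T^f$ and $T$ are monotone, and adding a constant $c$ to $v$ adds $\alpha c$ to its image. Their unique fixed points $J^f\ge J^*$ are the risk of $f$ and the optimal risk [13]. Iteration gives, for any constant $c$,
$$T^fv\le v+c\ \Rightarrow\ J^f\le v+\frac c{1-\alpha},\qquad Tv\ge v+c\ \Rightarrow\ J^*\ge v+\frac c{1-\alpha}.\tag{1}$$

Let $J_0^*=0$ and $J_n^*=TJ_{n-1}^*$. An *RH policy of horizon $N\ge1$* is any $f$ with $T^fJ^*_{N-1}=J^*_N$. We denote its risk by $U_N$.

**Assumption 2.** The costs lie in $[0,1]$, and $\|Q^a(\cdot|s)-Q^{a'}(\cdot|s')\|\le\delta$ for all state–action pairs $(s,a)$ and $(s',a')$.

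For $\delta\in[0,1]$, let $\overline{\mathcal C}(\delta)$ be the class of models satisfying Assumption 2. Let $\mathcal C(\delta)$ be the subclass in which $r^a(s,s')$ does not depend on $s'$. The worst-case errors are
$$E_N(\delta)=\sup_{\mathcal C(\delta)}\|U_N-J^*\|_\infty,\qquad \overline E_N(\delta)=\sup_{\overline{\mathcal C}(\delta)}\|U_N-J^*\|_\infty,$$
where the suprema also run over all RH policies of horizon $N$.

## 3 The Rate of the Rolling Horizon Procedure

We separate two questions.

**Q1** At what geometric rates do $E_N(\delta)$ and $\overline E_N(\delta)$ decrease?

**Q2** How do these rates depend on the risk measure?

This section answers Q1. Define
$$\tau(\delta)=\sup\Big\{[\sigma(v+u,P_1)-\sigma(v,P_1)]-[\sigma(v+u,P_2)-\sigma(v,P_2)]\Big\},\tag{2}$$
where the supremum is over finite sets $Z$, probabilities with $\|P_1-P_2\|\le\delta$, and functions $v\in\mathbb R^Z$, $u\in[0,1]^Z$. Define $\bar\tau(\delta)$ in the same way, with $v$ replaced in the first bracket by another arbitrary function $v'$. Then $0\le\tau\le\bar\tau\le1$ and $\tau(0)=0$.

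**Lemma 3.1.** *For $\delta\in[0,1]$,*
$$\bar\tau(\delta)=\sup\{\varphi(x)+\varphi(y)-1:\ x,y\in[0,1],\ x+y=1+\delta\}.$$
*If $\varphi$ is concave, this equals $2\varphi\big(\frac{1+\delta}2\big)-1$.*

*Proof.* By subadditivity, the expression defining $\bar\tau$ is at most $\sigma(u,P_1)+\sigma(1-u,P_2)-1$. Equality holds for $v'=0$ and $v=-u$. This bound is convex in $u$, so it is largest at some indicator $1_C$, where it equals $\varphi(P_1(C))+\varphi(P_2(C^c))-1$. We have $P_1(C)+P_2(C^c)\le1+\delta$, and every pair with sum $1+\delta$ occurs on a two-point set. ∎

### 3.1 The Upper Bound

We include the approximate RH procedure of [3], which uses an estimate $J$ of $J^*_{N-1}$.

**Theorem 3.1.** *Let $t=\tau(\delta)$ for a model in $\mathcal C(\delta)$, and $t=\bar\tau(\delta)$ for a model in $\overline{\mathcal C}(\delta)$. Then*
$$\operatorname{sp}(Tv-Tw)\le\alpha t\operatorname{sp}(v-w).$$
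*If $\|J-J^*_{N-1}\|_\infty\le\varepsilon$ and $T^fJ=TJ$, then*
$$0\le J^f-J^*\le\frac{(\alpha t)^N+2\alpha t\varepsilon}{1-\alpha}.$$

*Proof.* The definitions, together with homogeneity and translation invariance, give
$$\operatorname{sp}(Hv-Hw)\le\alpha t\operatorname{sp}(v-w),\tag{3}$$
where the span on the left is over state–action pairs. The values of $Tv-Tw$ lie between the minimum and the maximum of $Hv-Hw$. This proves the first assertion.

Since $\operatorname{sp}(J_1^*)\le1$, the function $d=HJ^*_N-HJ^*_{N-1}$ has span at most $(\alpha t)^N$. By (3), the function $e=HJ^*_{N-1}-HJ$ has span at most $2\alpha t\varepsilon$. Hence
$$T^fJ^*_{N-1}\le TJ+\max e\le J^*_N+2\alpha t\varepsilon.$$
It follows that
$$T^fJ_N^*\le J_N^*+\max d+2\alpha t\varepsilon,\qquad TJ_N^*\ge J_N^*+\min d.$$
Apply (1) to both inequalities and subtract. ∎

### 3.2 The Lower Bound

A sharp one-step modulus need not be a sharp rate, since the iterates may leave the region where it is attained. The next proof uses the controller's own minimization to keep them there.

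**Theorem 3.2.** *Let $\delta\in[0,1]$ and $0<\theta<\tau(\delta)$. There is $c_\theta>0$, independent of $N$, such that $E_N(\delta)\ge c_\theta(\alpha\theta)^N$ for all $N\ge1$. The same holds for $\overline E_N$ and $\bar\tau$. Consequently, for every $\delta\in[0,1]$,*
$$\lim_{N\to\infty}E_N(\delta)^{1/N}=\alpha\tau(\delta),\qquad \lim_{N\to\infty}\overline E_N(\delta)^{1/N}=\alpha\bar\tau(\delta).$$

*Proof.* Choose data for which the expression defining the coefficient exceeds $\theta$. Put $k=0$ in the case of $\tau$, and $k=v'-v$ in the case of $\bar\tau$. The function
$$\Delta(w)=\sigma(w+k,P_1)-\sigma(w,P_2)$$
is Lipschitz, is unchanged when a constant is added to $w$, and satisfies $\Delta(v+u)-\Delta(v)>\theta$.

*Choice of a base point.* Write $u=\sum_jt_j1_{C_j}$ with $t_j>0$ and $\sum_jt_j\le1$. Adding these terms one at a time, we find $\tilde v$, $C$ and $t>0$ with
$$\Delta(\tilde v+t1_C)-\Delta(\tilde v)>\theta t.$$
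Thus $y\mapsto\Delta(\tilde v+y1_C)$ has derivative greater than $\theta$ on a set of positive measure. The points of this set at which it takes the value $\Delta(0)$ are isolated from one another, hence countable. We may therefore choose a new $v$ such that $D(y)=\Delta(v+y1_C)$ satisfies
$$D'(0)>\theta,\qquad D(0)\ne\Delta(0).$$
Put $\gamma=-\alpha D(0)$. Choose $0<\eta\le\alpha|\Delta(0)-D(0)|$ such that $|D(y)-D(0)|\ge\theta|y|$ whenever $|y|\le\eta$.

*The model.* The states are the points of $Z$. Each has two actions, and action $j$ has transition law $P_j$. The costs, to be normalized at the end, are
$$r^1(s,z)=v(s)+\gamma+\eta1_{C^c}(s)+\alpha k(z),\qquad r^2(s,z)=v(s)+\eta1_C(s).$$
For any $w$, with $x=\gamma+\alpha\Delta(w)$, we have
$$Tw=v+\alpha\sigma(w,P_2)+\min(x,\eta)1_C+\min(x+\eta,0)1_{C^c}.$$
If $\Pi$ denotes the projection on $[-\eta,\eta]$, this reads
$$Tw=v+\Pi(x)1_C+\text{constant}.\tag{4}$$
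For $w=v$ we get $x=0$, so $J^*=v+\text{constant}$.

Put $x_n=\gamma+\alpha\Delta(J_n^*)$. Then $|x_0|\ge\eta$, and (4) gives
$$x_{n+1}=\alpha\big[D(\Pi(x_n))-D(0)\big].$$
The sequence is bounded and, by induction, $|x_n|\ge\eta(\alpha\theta)^n$.

*A wrong decision.* Add a state $s_0$ that is never entered. Give it the same two transition laws and the costs
$$r^1(s_0,z)=\gamma-x_{N-1}/2+\alpha k(z),\qquad r^2(s_0,z)=0.$$
The difference $Hw(s_0,1)-Hw(s_0,2)$ equals $x_{N-1}/2$ for $w=J^*_{N-1}$, and $-x_{N-1}/2$ for $w=J^*$. Every RH policy $f$ therefore takes the wrong action at $s_0$. Since $U_N=T^fU_N\ge T^fJ^*$,
$$U_N(s_0)-J^*(s_0)\ge\tfrac12|x_{N-1}|\ge\tfrac12\eta(\alpha\theta)^{N-1}.$$

All costs lie in an interval independent of $N$. An increasing affine change of the costs brings them into $[0,1]$ and multiplies the error by a fixed positive constant. If $k=0$, the resulting model belongs to $\mathcal C(\delta)$. The limits follow from this bound and Theorem 3.1. ∎

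**Remark 3.1.** For fixed $\theta$, these models have the same states and transition laws for all $N$. Only the cost of one action at one state varies.

## 4 Dependence of the Rate on the Risk Measure

Lemma 3.1 answers Q2 for $\bar\tau$. We now study $\tau(\delta)$, always with $0<\delta<1$.

Call a pair $(P_1,P_2)$ *split* if $Z$ is a disjoint union $Z_0\cup Z_1\cup Z_2$, each $P_j$ has support $Z_0\cup Z_j$, and both agree on $Z_0$ with a measure $R$ of mass $1-\delta$. Call $v$ *regular* if it is injective and both functions $\sigma(\cdot,P_j)$ are differentiable at $v$. Almost every $v$ is regular. At such a point we order $Z$ by the values of $v$, and put
$$\mu_j=\nabla\sigma(v,P_j),\qquad \omega=\sum_{z\in Z_0}\min(\mu_1(z),\mu_2(z)).$$

**Lemma 4.1.**

*(a) At a regular $v$, there are $g_1,g_2\in G$ such that*
$$\mu_j(z)=g_j\big(P_j(v\ge v(z))\big)-g_j\big(P_j(v>v(z))\big).\tag{5}$$
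*Each $\mu_j$ is a probability with a nondecreasing density with respect to $P_j$, and $\mu_j(C)\le\varphi(P_j(C))$ for all $C$.*

*(b) If $\omega\ge\omega_0$ for all split pairs and all regular $v$, then $\tau(\delta)\le1-\omega_0$.*

*Proof.* (a) Let $g_j$ attain the supremum of Lemma 2.1 for $v$ under $P_j$. Near $v$ the ordering is fixed, so the corresponding spectral measure is the linear form with the weights (5). It lies below $\sigma(\cdot,P_j)$ and touches it at $v$. These weights are therefore the gradient. The density is nondecreasing because $g_j$ is concave. Finally, convexity and subadditivity give
$$\mu_j(C)\le\sigma(v+1_C,P_j)-\sigma(v,P_j)\le\varphi(P_j(C)).$$

(b) Given $\|P_1-P_2\|\le\delta$, choose $R\le\min(P_1,P_2)$ of mass $1-\delta$. Place $R$, $P_1-R$ and $P_2-R$ on disjoint copies of their supports. Lifting $u$ and $v$ to these copies changes none of the laws in (2), so it suffices to consider split pairs.

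At a regular point, the derivative of $\sigma(\cdot,P_1)-\sigma(\cdot,P_2)$ in a direction $u\in[0,1]^Z$ is at most $\|\mu_1-\mu_2\|=1-\omega$. The function is Lipschitz. By Fubini's theorem, its increment from $v$ to $v+u$ is at most $1-\omega_0$ for almost every $v$, and by continuity for every $v$. ∎

**Lemma 4.2.** *Let $\mathbb P(B)=\delta$ and $M\ge0$. Let $Y$ take finitely many values in $[0,1]$ and vanish on $B$. Then*
$$\tau(\delta)\ge\rho(1_B+Y)-\rho(M1_B+Y)+M\varphi(\delta).$$

*Proof.* Let $R$ be the distribution of $Y$ restricted to $B^c$, let $Z_0$ be its support, and let $Z_j=\{z_j\}$. In (2), take $v=M1_{\{z_2\}}$, with $u(z)=z$ on $Z_0$, $u(z_1)=1$ and $u(z_2)=0$. ∎

### 4.1 General Risk Measures

**Theorem 4.1.** *For $0<\delta<1$,*
$$\varphi(\delta)\le\tau(\delta)\le1-\frac{\delta(1-\varphi(\delta))^2}{(1-\delta)\varphi(\delta)}.$$
*Thus the worst-case rate on $\mathcal C(\delta)$ is less than $\alpha$ if and only if $\varphi(\delta)<1$. Neither bound can be improved as a function of $\delta$ and $\varphi(\delta)$.*

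*Proof.* The lower bound is Lemma 4.2 with $Y=0$.

For the upper bound, fix a split pair and a regular $v$. For $z\in Z_0$, put $t_z=\delta+R(v>v(z))$. Since $P_j(v>v(z))\le t_z$, concavity and (5) give
$$\mu_j(z)\ge\int_{t_z}^{t_z+R(z)}g_j'(t)\,dt.$$
These intervals are the same for both $j$, and they tile $[\delta,1]$. Hence
$$\omega\ge\int_\delta^1\min(g_1',g_2')\,dt.\tag{6}$$
On $[\delta,1]$, each $g_j'$ is nonincreasing, lies between $0$ and $\varphi(\delta)/\delta$, and has integral at least $1-\varphi(\delta)$. By Chebyshev's integral inequality,
$$\omega\ge\frac{\delta}{\varphi(\delta)}\int_\delta^1g_1'g_2'\,dt\ge\frac{\delta}{\varphi(\delta)}\cdot\frac{(1-\varphi(\delta))^2}{1-\delta}.$$
Lemma 4.1(b) gives the upper bound.

If $\rho=\rho_g$, we can take $G=\{g\}$, and (6) gives $\omega\ge1-g(\delta)$. Spectral measures therefore attain the lower bound.

It remains to show that the upper bound is sharp. The two bounds coincide when $\varphi(\delta)$ is $\delta$ or $1$, so let $\delta<x<1$ and $\delta/x<y<1$. Let $g_1(t)=\min(1,t/y)$, and let $g_2$ interpolate $(0,0)$, $(\delta,x)$ and $(1,1)$ linearly. The measure $\rho=\max(\rho_{g_1},\rho_{g_2})$ has $\varphi(\delta)=x>g_1(\delta)$.

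Take $C$ disjoint from $B$ with $\mathbb P(C)=y-\delta$. Then $\rho(1_B+1_C)=1$, and $\rho(M1_B+1_C)=(M-1)x+g_2(y)$ for large $M$. Lemma 4.2 yields
$$\tau(\delta)\ge1-(y-\delta)\frac{1-x}{1-\delta}.$$
The right side tends to the upper bound as $y\downarrow\delta/x$. ∎

### 4.2 Spectral Risk Measures

**Theorem 4.2.** *For all $N\ge1$ and $0<\delta<1$,*
$$E_N(\delta)\ge\frac{(\alpha\varphi(\delta))^N}{1-\alpha}.\tag{7}$$
*Moreover, the following are equivalent:*

*(a) $\rho$ is spectral;*

*(b) $\tau=\varphi$ on $(0,1)$;*

*(c) equality holds in (7) for all $N\ge1$ and all $0<\delta<1$.*

*Proof.* For (7), take $S=\{0,1\}^N$ with actions $a\in\{0,1\}$. The cost at $s=(s_1,\dots,s_N)$ is $s_1$. The next state is $(s_2,\dots,s_N,a)$ with probability $\delta$, and $\mathbf 0$ otherwise. This model belongs to $\mathcal C(\delta)$.

Put $\lambda=\alpha\varphi(\delta)$. If $w\ge0$ and $w(\mathbf 0)=0$, then $Hw(s,a)=s_1+\lambda w(s_2,\dots,s_N,a)$. By induction,
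$$J_n^*(s)=\sum_{i=1}^n\lambda^{i-1}s_i\quad(n\le N),\qquad HJ_N^*(s,a)=J_N^*(s)+\lambda^Na.$$
Thus $J^*=J_N^*$. Since $HJ^*_{N-1}$ does not depend on $a$, the policy $f\equiv1$ is an RH policy. Its risk is $J^*+\lambda^N/(1-\alpha)$, which proves (7).

The implication (a)⇒(b) was shown in the proof of Theorem 4.1. Theorem 3.1 and (7) give (b)⇒(c), and Theorem 3.2 gives (c)⇒(b).

Assume (b). We prove
$$\rho(X)=\int_0^\infty\varphi(\mathbb P(X>t))\,dt\tag{8}$$
for $X\ge0$ with finitely many values, by induction on their number. It holds for at most two values. Otherwise, translate and scale $X$ so that its least value is $0$ and its two largest values are $1<M$. Then $X=M1_B+Y$, with $B=\{X=M\}$ and $Y$ as in Lemma 4.2. With $\delta=\mathbb P(B)$, that lemma and (b) give
$$\rho(X)\ge\rho(1_B+Y)+(M-1)\varphi(\delta).$$
Subadditivity gives the reverse inequality. The variable $1_B+Y=\min(X,1)$ has one value fewer, so (8) follows. Uniform approximation extends (8) to all bounded $X\ge0$.

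Finally, take two events of probability $x$ whose union has probability $x+h$, and apply (8) and subadditivity to the sum of their indicators. This gives $\varphi(x+h)+\varphi(x-h)\le2\varphi(x)$. Being monotone and midpoint concave, $\varphi$ is a distortion, and $\rho=\rho_\varphi$. ∎

**Remark 4.1.** For CVaR with tail probability $\beta$,
$$\tau(\delta)=\min\Big(1,\frac\delta\beta\Big),\qquad\bar\tau(\delta)=\min\Big(1,\frac{1+\delta}\beta-1\Big).$$
If $\beta\le1/2$ and costs may depend on the arrival state, the worst-case rate is $\alpha$ even when successive states are independent.

### 4.3 Divergence Balls

Put
$$\ell=\frac{1-\varphi(\delta)}{1-\delta},\qquad\psi(\delta)=\max_{\delta\le y\le1}\{\varphi(y)-\ell(y-\delta)\}.$$
For a split pair and a regular $v$, say that the gradients *cross once* if, possibly after exchanging the indices, $\mu_1\le\mu_2$ on an upper set $V$ of $Z_0$ and $\mu_2\le\mu_1$ on $Z_0\setminus V$. The set $V$ may be empty or all of $Z_0$.

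**Lemma 4.3.**

*(a) Let $\mathbb P(B)=\delta$. Suppose that, for every event $C$ disjoint from $B$, the one-sided derivative of $\rho$ at $1_B$ in the direction $1_C$ is $\ell\,\mathbb P(C)$. Then $\tau(\delta)\ge\psi(\delta)$.*

*(b) If the gradients cross once, then $\omega\ge1-\psi(\delta)$.*

*Proof.* (a) By homogeneity, $\rho(M1_B+1_C)-M\varphi(\delta)$ tends to the stated derivative as $M\to\infty$. Apply Lemma 4.2 with $Y=1_C$ and $\mathbb P(C)=y-\delta$.

(b) We use Lemma 4.1(a). The density of $\mu_1$ is nondecreasing and $\mu_1(Z_0)\ge1-\varphi(\delta)$, so $\mu_1(V)\ge\ell R(V)$. Also,
$$\mu_2(Z_0\setminus V)=1-\mu_2(Z_2\cup V)\ge1-\varphi(\delta+R(V)).$$
The sum of these two masses is $\omega$. ∎

**Theorem 4.3.** *Let $F:[0,\infty)\to\mathbb R$ be continuous and strictly convex with $F(1)=0$, and let $c>0$. For*
$$\rho(X)=\sup\{\mathbb E[\xi X]:\ \xi\ge0,\ \mathbb E\xi=1,\ \mathbb EF(\xi)\le c\},$$
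*we have $\tau(\delta)=\psi(\delta)$ for all $0<\delta<1$.*

*Proof.* If $\varphi(\delta)=1$, both sides equal $1$. Suppose that $\varphi(\delta)<1$. By Jensen's inequality, $\sigma(v,P)$ is the corresponding maximum over densities on the support of $P$. These densities form a compact convex set, so the subgradients at $v$ are the measures $\xi P$ with $\xi$ a maximizer.

For the lower bound, work on the partition generated by $B$ and $C$. A maximizer for $1_B$ puts mass $1-\varphi(\delta)>0$ outside $B$. It must be constant there. Otherwise, averaging it would make the divergence constraint slack, and some mass could then be moved to $B$. Hence every maximizer equals $\ell$ outside $B$, and Lemma 4.3(a) applies.

For the upper bound, fix a split pair and a regular $v$, and write $\mu_j=\xi_jP_j$. The density $1$ is strictly feasible. By Lagrange duality [12, Section 28], there are $\lambda_j\ge0$ and $m_j\in\mathbb R$ such that, for every $z$ in the support of $P_j$, the number $\xi_j(z)$ maximizes
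$$x\,(v(z)-m_j)-\lambda_jF(x)\qquad\text{over }x\ge0.$$

Suppose that both multipliers $\lambda_j$ are positive, and put $t_j=(v-m_j)/\lambda_j$. The maximizer of $xt-F(x)$ is unique and nondecreasing in $t$ wherever it exists. Since $t_1-t_2$ is an affine function of $v$, the gradients cross once.

If some $\lambda_j$ is zero, then $\mu_j$ vanishes on $Z_0$ except possibly at its highest point, and the gradients again cross once. Lemmas 4.3(b) and 4.1(b) complete the proof. ∎

**Remark 4.2.** For a Kullback–Leibler ball, $\varphi(\delta)<1$ exactly when $c<\log(1/\delta)$. This is therefore the exact range of radii for which $\tau(\delta)<1$. The Pinsker argument of [8], expressed in terms of $\delta$, requires $c<(1-\delta)^2/2$.

### 4.4 The Mean-Semideviation

We turn to the risk measure used in the example of [3]. Its gradients can cross twice, which requires an additional argument.

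**Theorem 4.4.** *Let $\rho(X)=\mathbb EX+\kappa\|(X-\mathbb EX)_+\|_2$ with $0<\kappa\le1$. For $0<\delta<1$,*
$$\tau(\delta)=\psi(\delta)=\delta+\frac{\kappa}{27}\Big(2(3+\delta)^{3/2}+9\delta^{1/2}-25\delta^{3/2}\Big).$$

*Proof.* Put $d=\sqrt\delta$. Here $\varphi(y)=y+\kappa(1-y)\sqrt y$ and $\ell=1-\kappa d$, so
$$\psi(\delta)=\delta+\kappa\max_{\delta\le y\le1}\Gamma(y),\qquad\Gamma(y)=(1-y)\sqrt y+(y-\delta)d.$$
The maximum is attained at $\sqrt y=(d+\sqrt{3+\delta})/3$. This gives the stated expression for $\psi$.

If $v$ is not constant on the support of $P$, then $\sigma(\cdot,P)$ is differentiable at $v$. Its gradient has density $1+\kappa(h-e)$, where
$$m=\mathbb E_Pv,\qquad n=\|(v-m)_+\|_{L^2(P)},\qquad h=\frac{(v-m)_+}{n},\qquad e=\mathbb E_Ph.$$
At $v=1_B$, this density equals $\ell$ outside $B$. Hence $\tau\ge\psi$ by Lemma 4.3(a). We also record that, by the Cauchy–Schwarz inequality,
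$$\mathbb E_P[h1_C]\le\sqrt{P(C)}.\tag{9}$$

For the upper bound, fix a split pair and a regular $v$. Write $m_j,n_j,h_j,e_j$ for the above quantities under $P_j$, and assume by symmetry that $m_1\le m_2$. As a function of the value of $v$, the difference $h_1-h_2$ is nondecreasing up to $m_2$ and affine afterwards. Therefore
$$I=\{z\in Z_0:\mu_1(z)>\mu_2(z)\}$$
is an interval of $Z_0$. Let $L$ and $V$ be the parts of $Z_0$ below and above it. If one of these three sets is empty, Lemma 4.3(b) applies. Suppose that none is empty. Then $v<m_2$ on $L$ and $v>m_2$ on $V$.

Let $b,p,q$ be the $R$-masses of $L,I,V$. Put $W=L\cup V$ and $w=b+q$, so that $\delta+p+w=1$. Write $\langle h_j\rangle_C$ for the $P_j$-average of $h_j$ on $C$. Then
$$1-\omega=\delta+\kappa(wx_1+px_2),\qquad x_1=e_1-\langle h_1\rangle_W,\qquad x_2=e_2-\langle h_2\rangle_I.$$
We must show that $wx_1+px_2\le\max\Gamma$.

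Let $o,i,t$ be the averages of $h_2$ on $Z_2,I,V$. Then $t>i\ge0$ and $e_2=\delta o+pi+qt$. Define
$$\theta=\frac{q(t-i)}{e_2+bi}=\frac{q(t-i)}{\delta o+(1-\delta)i+q(t-i)}\in(0,1],\qquad\gamma=(1-\theta)b\in[0,w],$$
and
$$D_1=\sqrt{\delta+p},\qquad D_2=\sqrt{\delta+w},\qquad D=\max(D_1,D_2).$$
Since $D_1^2+D_2^2=1+\delta$, we have $D^2\ge1/2$.

*Step 1: $wx_1\le wd+\gamma p/(D_1+d)$.*

Put $\lambda=n_2/n_1$ and $k=h_1-\lambda h_2$. The function $k$ is nondecreasing, and
$$0\le\frac{m_2-m_1}{n_1}-k\le\frac{(m_2-v)_+}{n_1}.$$
Because $m_2$ is the mean under $P_2$, we have $\mathbb E_{P_2}(m_2-v)_+=n_2e_2$. It follows that
$$b\big(\langle h_1\rangle_I-\langle h_1\rangle_L\big)\le\lambda(e_2+bi).$$
The monotonicity of $k$ gives
$$q\big(\langle h_1\rangle_V-\langle h_1\rangle_I\big)\ge\lambda q(t-i)=\theta\lambda(e_2+bi).$$
Combining these two inequalities,
$$w\big(\langle h_1\rangle_I-\langle h_1\rangle_W\big)\le(1-\theta)b\big(\langle h_1\rangle_I-\langle h_1\rangle_L\big)\le\gamma\langle h_1\rangle_I.$$
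Using (9) for $Z_1$ and for $Z_1\cup I$, we obtain
$$\begin{aligned}
x_1&=\delta\big(\langle h_1\rangle_{Z_1}-\langle h_1\rangle_W\big)+p\big(\langle h_1\rangle_I-\langle h_1\rangle_W\big)\\
&\le\delta\langle h_1\rangle_{Z_1}+\frac\gamma w\,p\langle h_1\rangle_I\ \le\ \Big(1-\frac\gamma w\Big)d+\frac\gamma wD_1.
\end{aligned}$$
This is the claim, since $D_1-d=p/(D_1+d)$.

*Step 2: $x_2\le D_2-\gamma/(D+d)$.*

Put $D_0=\sqrt{\delta+q}$, so that $D_2^2-D_0^2=b$. We have $x_2=\delta o+qt-(\delta+w)i$, and $\delta o+qt\le D_0$ by (9).

If $i\ge D$, then
$$D_2-x_2\ge D_2-D_0+bi\ge\frac b{2D}+bD\ge\frac bD\ge\frac{\gamma}{D+d}.$$

If $i<D$, put $\bar x=\delta o+q(t-i)$. Then $x_2\le\bar x$ and $0\le\bar x\le D_0$. By the definition of $\theta$ and by (9),
$$(1-\theta)\bar x=\delta o+\theta(1-\delta)i\le d+\theta D.$$
Hence $(1-\theta)(D_2+\bar x)\le D+d$, and
$$(D_2-x_2)(D+d)\ge(1-\theta)(D_2^2-\bar x^2)\ge(1-\theta)b=\gamma.$$

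*Step 3.* The two steps give
$$wx_1+px_2\le wd+pD_2+\gamma p\Big(\frac1{D_1+d}-\frac1{D+d}\Big).$$
If $D=D_1$, the right side is $wd+pD_2=\Gamma(\delta+w)$. If $D=D_2$, it is largest at $\gamma=w$, where it equals $wD_1+pd=\Gamma(\delta+p)$. In both cases $1-\omega\le\psi(\delta)$, and Lemma 4.1(b) completes the proof. ∎

**Corollary 4.1.** *For the risk measures of Theorems 4.3 and 4.4, $E_N(0)=0$ for all $N\ge1$, whereas*
$$\tau(\delta)\ge\sup_{0\le y\le1}(\varphi(y)-y)>0\qquad\text{for all }0<\delta<1.$$
*For the mean-semideviation, $\tau(\delta)\to2\kappa/(3\sqrt3)$ as $\delta\downarrow0$.*

*Proof.* The first assertion follows from $\tau(0)=0$ and Theorem 3.1. Since $\ell\le1$, we have $\psi(\delta)\ge\varphi(y)-y$ for $y\ge\delta$. For $y<\delta$, use $\psi(\delta)\ge\varphi(\delta)\ge\varphi(y)$. The supremum is positive because $c>0$, respectively $\kappa>0$, implies $\varphi(1/2)>1/2$. The limit follows from Theorem 4.4. ∎

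**Remark 4.3.** In [3], two transition laws are compared through
$$\sup_{\|v\|_\infty\le1}|\sigma(v,P_1)-\sigma(v,P_2)|.$$
If $\|P_1-P_2\|\le\delta$, we can couple the laws so that they agree outside an event of probability $\delta$. This bounds the distance by $2\varphi(\delta)$. For the mean-semideviation, the bound tends to zero with $\delta$, but the worst-case RH rate does not. Closeness of all transition laws in this distance therefore does not force a small rate.

## 5 Example

Take the mean-semideviation with $\alpha=0.9$ and $\kappa=0.5$, values that appear in [3]. Its function $\varphi(y)=y+\kappa(1-y)\sqrt y$ is a distortion. By Lemma 2.1, the spectral measure $\rho_\varphi$ satisfies $\rho_\varphi\ge\rho$, with equality on losses that take two values. The two measures have the same coefficient
$$\bar\tau(\delta)=\delta+\kappa(1-\delta)\sqrt{(1+\delta)/2}.$$

| $\delta$ | $\rho_\varphi$ on $\mathcal C(\delta)$ | $\rho$ on $\mathcal C(\delta)$ | either measure on $\overline{\mathcal C}(\delta)$ |
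|---|---|---|---|
| $0$ | 0 | 0 | 0.318 |
| $\delta\downarrow0$ | 0 | 0.173 | 0.318 |
| $0.01$ | 0.054 | 0.198 | 0.326 |
| $0.25$ | 0.394 | 0.443 | 0.492 |
| $0.64$ | 0.706 | 0.714 | 0.723 |

*Table 1: Worst-case rates, rounded to three decimals. The a priori bound of [3] gives the rate 0.9 in every entry.*

We make three observations.

- The more risk-averse measure $\rho_\varphi$ has the smaller rate for $\delta>0$. Greater risk aversion can thus shorten the worst-case horizon needed for high accuracy.
- The jump at $\delta=0$ concerns the rate as $N\to\infty$. The constant in Theorem 3.2 depends on $\delta$, and no jump is claimed at a fixed horizon.
- The maintenance model of [3] contains two transition laws with disjoint supports. It has $\delta=1$, so the present results do not improve the rate for that particular model.

## 6 Concluding Remarks

We have determined the worst-case geometric rate of the RH procedure for finite models under one-step mixing, for every fixed law-invariant coherent risk measure.

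In Section 3 the rate was identified with a one-step coefficient, which is explicit when costs may depend on the arrival state. Section 4 treated the other costs. There, mixing improves the rate exactly when $\varphi(\delta)<1$, and only spectral measures attain the least possible rate $\alpha\varphi(\delta)$ for every $\delta$. Strictly convex divergence balls and the mean-semideviation of order two share a second formula, which is discontinuous at independence.

We leave open the exact rate when the transition laws overlap only after several steps, and whether the formula $\tau=\psi$ extends to semideviations of other orders.
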